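# The Oracle Cost of Action Space Analysis in Bilinear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilinear bandits on two arbitrary fixed action spaces in $\mathbb R^d$, each accessed through a linear optimization oracle. Jang et al. (2021) lowered the regret of naive linearization from $\tilde O(d^2\sqrt T)$ to $\tilde O(d^{3/2}\sqrt T)$ using covering sets of exponential size, and asked whether practical algorithms can exploit the action space in this way. We determine the price of such improvements. First, for $1\le k\le cd$ and $T\ge d^4/k^2$, every learner that makes at most $e^k$ oracle calls has worst-case regret $\Omega(d^2\sqrt T/k)$, even when the hidden matrix has rank one. Second, for $k$ between a large multiple of $\log(dT)$ and $d^{3/4}$, we match the lower bound up to logarithmic factors. This holds for cumulative regret at rank one and for simple regret at every fixed rank. Thus, at rank one and polynomial horizons $T\ge d^4$, polynomially many calls cannot beat linearization by more than logarithmic factors, while the rate $d^{3/2}\sqrt T$ costs $\exp(\tilde\Theta(\sqrt d))$ calls. Third, if injective one-way functions exist, no polynomial-time learner attains regret $d^{3/2-\gamma}\sqrt T$ for a constant $\gamma>0$, even when it is given the source code of the oracles.

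## 1. Introduction

Many matching problems have too many candidates to list. Consider a delivery firm that pairs a route with a crew schedule each day and then observes how well the pair performed. The firm has no catalogue of routes or schedules. It has two solvers, each of which returns the best candidate on its own side for a given linear score. How quickly can the firm learn a good match?

The bilinear bandit models this question. In round $t$ the agent chooses $x_t\in\mathcal X\subset\mathbb R^d$ and $z_t\in\mathcal Z\subset\mathbb R^d$ and observes

$$r_t=x_t^\top\Theta^*z_t+\eta_t ,$$

where $\Theta^*$ is an unknown matrix of rank at most $r$.

Treating this as a linear bandit in dimension $d^2$ gives regret $\tilde O(d^2\sqrt T)$. The algorithm $\epsilon$-FALB of Jang et al. (2021) achieves $\tilde O(d^{3/2}\sqrt T)$ on all action spaces by covering each side separately. Its covering sets have exponential size, and its authors asked for practical methods that exploit the small dimension of the action space.

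There was reason for hope. In linear bandits, an optimization oracle suffices to reach the minimax regret in polynomial time. At rank one, the best pair for a known matrix is found with four oracle calls.

We show that exploration nevertheless has a large computational price, and we compute that price.

*Table 1. Cumulative regret at rank one on arbitrary fixed action spaces, for $d^4\le T\le d^{O(1)}$. The last three rows are minimax rates under the stated budget of oracle calls.*

| Result | Computational budget | Regret |
|---|---|---|
| LinUCB (2011) | unrestricted | $\tilde O(d^2\sqrt T)$ |
| $\epsilon$-FALB (2021) | covers of size $\exp(\tilde O(d))$ | $\tilde O(d^{3/2}\sqrt T)$ |
| This paper | a large enough polynomial | $\tilde\Theta(d^2\sqrt T)$ |
| This paper | $\exp(\sqrt d)$ | $\tilde\Theta(d^{3/2}\sqrt T)$ |
| This paper | $\exp(d^{3/4})$ | $\tilde\Theta(d^{5/4}\sqrt T)$ |

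We make three contributions.

- For each $1\le k\le d^{3/4}$, we give an algorithm with $e^k\,\mathrm{poly}(d,T)$ oracle calls and cumulative regret $\tilde O(d^2\sqrt T/k)$ at rank one. At every fixed rank we obtain simple regret $\tilde O(d^2/(k\sqrt T))$ with a budget of the same form. Neither result assumes anything about the smallest nonzero singular value of $\Theta^*$ or the conditioning of the action spaces.
- We prove matching lower bounds for $T\ge d^4/k^2$. They allow unlimited computation between calls, and they allow an exact planning oracle for all matrices of rank at most $k$.
- Assuming injective one-way functions, we show that a polynomial gap remains when the oracles are explicit programs. Jang et al. (2021) suspected that $d^{3/2}\sqrt T$ is the optimal rate. At rank one our subexponential algorithm lowers this exponent, but no polynomial-time learner can.

Section 2 reviews related works and Section 3 defines the problem. Section 4 gives the algorithm and its analysis, and Section 5 gives the lower bounds. Section 6 discusses what remains open.

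## 2. Related works

Jun et al. (2019) introduced the low-rank bilinear bandit, and Lu et al. (2021) extended it to general matrix actions. The bounds of Lu et al. (2021) and Jang et al. (2021) that hold without conditioning assumptions rely on exponential covers or nonconvex subproblems. The efficient methods of Jun et al. (2019) and Jang et al. (2024) depend on the smallest nonzero singular value and on the quality of an exploration distribution. Our lower bound shows that good exploration can be out of computational reach.

On Euclidean balls, Lattimore & Hao (2021) and Huang et al. (2021) obtained $\tilde O(d\sqrt T)$ regret for rank-one problems. Their idea is that a slightly good action strengthens the signal and so leads to a better action. We use this idea as well. The difficulty here is to make it work on an arbitrary set, most of which the learner has never seen.

For linear bandits, oracle-efficient algorithms reach $\tilde O(d\sqrt T)$ regret (Ito et al., 2020; Gopalan, 2026). Computational barriers are known in online learning with oracles (Hazan & Koren, 2016), in reinforcement learning (Kane et al., 2022; Golowich et al., 2024), and for specially constructed bandit classes (Brukhim et al., 2025). We know of no earlier tradeoff between oracle calls and regret for bilinear bandits.

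Several of our tools are classical. A ball with a hidden spike is the standard hard instance for approximating diameters (Brieden et al., 2001). Our preprocessing uses the $\ell$-position (Pisier, 1989), computed by the convex program of Dadush & Vempala (2012), and the Gaussian shift argument behind Sudakov-type inequalities. Our estimator is a noisy cross approximation (Goreinov et al., 1997). Its multiscale search follows Levin's work investment strategy, as used by Goldreich & Levin (1989).

## 3. Problem definition

The action spaces $\mathcal X,\mathcal Z$ are compact subsets of the unit ball $\mathcal B_d$, with $d\ge2$. Unequal dimensions can be padded with zeros. The matrix $\Theta^*$ has operator norm at most 1 and rank at most $r$, where $r$ is known. The noise is conditionally 1-sub-Gaussian.

Let $f(x,z)=x^\top\Theta^*z$, and let $f^*$ be its maximum on $\mathcal X\times\mathcal Z$. The cumulative regret, and the simple regret of a pair $(\hat x,\hat z)$ recommended after $T$ rounds, are

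$$R_T=\sum_{t=1}^T\big(f^*-f(x_t,z_t)\big),\qquad S_T=f^*-f(\hat x,\hat z).$$

The learner knows $d$ and $T$. It accesses $\mathcal X$ only through an oracle that maps $y$ to a maximizer of $\langle x,y\rangle$ over $\mathcal X$, and likewise for $\mathcal Z$. It must play and recommend feasible pairs on every instance.

The upper bounds use real arithmetic. Convex programs over sets with an optimization oracle, including convex decompositions, are solved by the ellipsoid method with polynomially many calls (Grötschel et al., 1988). As is customary, we treat these solutions as exact.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, and $g$ for a standard Gaussian vector. For a symmetric convex set $K$, its gauge is $\|\cdot\|_K$ and its support function is $h_K(v)=\max_{x\in K}\langle x,v\rangle$. The letters $c,C$ denote absolute constants, and $\tilde O$ hides powers of $\log(dT)$.

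## 4. Main algorithm

The core of our method estimates $f$ to accuracy $\epsilon$ uniformly on a product set, with failure probability $\delta$. Section 4.1 preprocesses one action space. Section 4.2 shows how to improve an action on one side from a weak signal. Section 4.3 combines the two sides, and Section 4.4 derives the regret bounds.

Fix $1\le k\le d^{3/4}$ and $\epsilon,\delta\in(0,1)$, and set

$$\rho=d^2/k,\qquad m=\min(k,\sqrt d),\qquad L=\log\big(2d/(\epsilon\delta)\big).$$

These choices give

$$d\le d\sqrt m\le\rho,\qquad d^{3/2}/\sqrt m\le\rho. \tag{1}$$

In this section $\lesssim$ hides a factor $C(rL)^{C}$. "With high probability" means with failure probability $e^{-C'L}$, where $C'$ can be made as large as needed. This allows a union bound over the polynomially many events below.

We use Talagrand's comparison inequality (Vershynin, 2018, Section 8.6) in the following form. If $\xi$ is a 1-sub-Gaussian vector, then for every norm and every $t\ge1$,

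$$\mathbb P\big(\|\xi\|>Ct\,\mathbb E\|g\|\big)\le2e^{-t^2}. \tag{2}$$

### 4.1. Preprocessing one action space

Let $K$ be a symmetric compact convex set with an optimization oracle. We work inside its linear span. A smaller dimension only improves the bounds.

**Lemma 4.1.** *With $e^k\mathrm{poly}(d,L)$ calls one can find linear coordinates, a finite set $M\subset K$, and a distribution $\pi$ on at most $d^2+1$ points of $K$ with the following properties. Writing $Q=\mathbb E_\pi xx^\top$, with high probability:*

- *(a) $\mathbb E\|g\|_K\le1$ and $\mathbb E\,h_K(g)\lesssim d$.*
- *(b) $Q\succeq I$, $\log|M|\lesssim m$, and $|x|_{Q^{-1}}^2\le4d$ for all $x\in M$.*
- *(c) Every $x\in K$ equals $x'+e$ with $x'\in\mathrm{conv}(M)$ and $e^\top Q^{-1/2}e\lesssim\rho$.*

*In particular, $|x|^2_{Q^{-1}}\lesssim\rho$ for all $x\in K$.*

*Proof.* Appendix A finds coordinates in which $\mathbb E\|g\|_K\le1$ and $\mathbb E\,h_K(g)\le Cd\log(2d)$. Rescale them by a factor $C\sqrt L$ so that, by (2), $2g\in K$ with high probability. Then (a) holds. Put $w=\mathbb E\,h_K(g)$, and note that $K\subset2w\mathcal B_d$.

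For $j\in\{m,k\}$, let $N_j$ be the set of oracle answers to $\lceil Ce^jdL\rceil$ independent Gaussian queries. We claim that

$$K\subset\mathrm{conv}(N_j)+(8w/\sqrt j)\,\mathcal B_d. \tag{3}$$

Fix a unit vector $y$. The event $h_K(g-\sqrt j\,y)\le2w$ has probability at least $1/2$ under $N(\sqrt j\,y,I)$. The likelihood ratio of this law to $N(0,I)$ has second moment $e^j$. By Cauchy–Schwarz, the event has probability at least $e^{-j}/4$ under $N(0,I)$. On this event the answer $x$ satisfies

$$\sqrt j\,\langle x,y\rangle\ge h_K(g)-2w\ge\sqrt j\,h_K(y)-4w .$$

With high probability, some query has this property for each $y$ in a $j^{-1/2}$-net of the sphere, which has at most $(3\sqrt j)^d$ points. Passing from the net to the sphere loses another $4w/\sqrt j$. Comparing support functions proves (3).

Set $M=N_m$. By the Kiefer–Wolfowitz theorem we can compute a distribution on $N_m\cup N_k$ under which every point of this set has leverage at most $2d$. Also draw $C(d+L)$ independent vectors of the form $2g$. With high probability they lie in $K$, and their empirical second moment is at least $2I$. Let $\pi$ be the equal mixture of these two distributions, and reduce its support by Carathéodory's theorem without changing $Q$. This gives (b).

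For (c), apply (3) twice to write $x=x''+e_1$ and $x''=x'+e_2$, with $x''\in\mathrm{conv}(N_k)$ and $x'\in\mathrm{conv}(M)$. Then $|e_2|_{Q^{-1}}\le4\sqrt d$, and

$$e_1^\top Q^{-1/2}e_1\le|e_1|^2\lesssim d^2/k,\qquad e_2^\top Q^{-1/2}e_2\le|e_2|\,|e_2|_{Q^{-1}}\lesssim d^{3/2}/\sqrt m .$$

Now (1) gives (c). The last assertion follows from (b), (c) and $Q^{-1}\preceq Q^{-1/2}$. □

### 4.2. Improving one side from a weak signal

Suppose we can observe $\langle x,v\rangle$ with $\sigma$-sub-Gaussian noise at any $x\in K$. Query each support point $x$ of $\pi$ exactly $\lceil\pi(x)\sigma^2/\tau^2\rceil$ times, and let $\bar y(x)$ be the average. Then

$$\hat v:=Q^{-1}\sum_x\pi(x)\,\bar y(x)\,x=v+\tau Q^{-1/2}\xi$$

for a 1-sub-Gaussian vector $\xi$. We call $\hat v$ a *$\tau$-measurement* of $v$. It takes at most $\sigma^2/\tau^2+d^2+1$ samples.

Let $B=C\sqrt L$, $\lambda=2B\tau$ and $H=Q^{-1/2}$. The two *responses* to $\hat v$ are

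$$x^{(1)}=\arg\max_{x\in M}|\langle x,\hat v\rangle|,\qquad x^{(2)}=\arg\max_{x\in K}\Big\{\langle x,\hat v\rangle-\tfrac\lambda2|x|_H^2\Big\}.$$

The next lemma is the key step. It says that if neither response nor a random draw from $\pi$ gives a large signal, then no point of $K$ gives a much larger one. This remains informative when $\hat v$ consists mostly of noise.

**Lemma 4.2.** *Let $\mu=\max\{|\langle x^{(1)},v\rangle|,\ |\langle x^{(2)},v\rangle|,\ |v|_Q\}$. With high probability,*

$$h_K(\hat v-v)\lesssim\tau d\qquad\text{and}\qquad h_K(v)\lesssim\mu+\sqrt{\mu\tau\rho}.$$

*Proof.* Since $Q\succeq I$, the vector $Q^{-1/2}\xi$ is 1-sub-Gaussian. The first claim therefore follows from (2) and Lemma 4.1(a). With high probability we also have

$$\|\xi\|_K\le B,\qquad|\langle\xi,v\rangle|\le B|v|,\qquad\max_{x\in M}|\langle x,\hat v-v\rangle|\lesssim\tau\sqrt{dm}.$$

We bound $v$ separately on the two parts in Lemma 4.1(c).

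For $x\in M$, Cauchy–Schwarz gives $|\langle x,v\rangle|\le2\sqrt d\,\mu$. The choice of $x^{(1)}$ gives $|\langle x,v\rangle|-\mu\lesssim\tau\sqrt{dm}$. Taking the geometric mean and using (1),

$$|\langle x,v\rangle|\lesssim\mu+\sqrt{\mu\tau d\sqrt m}\le\mu+\sqrt{\mu\tau\rho}.$$

For the other part, put $\zeta=\xi/(2B)\in K/2$, so that $\hat v=v+\lambda H\zeta$. Completing the square shows that $y=x^{(2)}-\zeta$ maximizes $\langle y,v\rangle-\frac\lambda2|y|_H^2$ over $K-\zeta$. This set contains $K/2$, so

$$\langle v-\lambda Hy,\ y'-y\rangle\le0\qquad\text{for all }y'\in K/2 .$$

Let $\nu=\langle y,v\rangle$. Then $\nu\le\mu+|v|/2\le2\mu$. Taking $y'=0$ gives $\lambda|y|_H^2\le\nu$. The vector $e$ of Lemma 4.1(c) lies in $2K$, so we may take $y'=e/4$. This yields

$$\langle v,e\rangle\le4\nu+\lambda|y|_H|e|_H\le4\nu+\sqrt{\lambda\nu}\,|e|_H\lesssim\mu+\sqrt{\mu\tau\rho}.\qquad\square$$

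### 4.3. Estimating the reward on a product set

Let $X\subset\mathrm{conv}(\mathcal X)$ and $Z\subset\mathrm{conv}(\mathcal Z)$ be compact convex sets with optimization oracles. Put $K_1=\mathrm{conv}(\pm X)$ and $K_2=\mathrm{conv}(\pm Z)$.

We can sample $f$ at any $(x,z)\in K_1\times K_2$ in one round. Write $x$ as the mean of a signed random point of $X$, and write that point as the mean of a random action. Do the same independently for $z$. Play the two actions and multiply the reward by both signs. The result has mean $f(x,z)$ and $O(1)$-sub-Gaussian noise. The expected reward of the pair actually played is at least $\min_{X\times Z}f$.

The algorithm keeps a short list of pairs $(x_j,z_j)_{j\le p}$. Let $F=(f(x_i,z_j))_{i,j\le p}$, and let $\hat F$ be an estimate with $\|\hat F-F\|_{op}\le\tau/2$. Let $(\mu_i,a_i,b_i)_{i\le q}$ be the singular triples of $\hat F$ with $\mu_i\ge\tau$. Since $F$ has rank at most $r$, we have $q\le r$. Define

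$$\bar x_i=\sum_ja_{ij}x_j,\qquad\bar z_i=\sum_jb_{ij}z_j,\qquad\alpha_i(x)=\frac{f(x,\bar z_i)}{\mu_i},\qquad\beta_i(z)=\frac{f(\bar x_i,z)}{\mu_i}.$$

Let $[\cdot]$ denote clipping to $[-2,2]$. The following *score* measures how poorly the list explains a pair:

$$s(x,z)=\max\Big\{\max_i\mu_i\big(|\alpha_i(x)|-2\big),\ \max_i\mu_i\big(|\beta_i(z)|-2\big),\ \Big|f(x,z)-\sum_i\mu_i[\alpha_i(x)][\beta_i(z)]\Big|\Big\}.$$

Because of the clipping, $s$ is a known $5r$-Lipschitz function, in the maximum norm, of the $2q+1$ numbers $f(x,z)$, $f(x,\bar z_i)$ and $f(\bar x_i,z)$. Moreover $\bar x_i\in\sqrt p\,K_1$ and $\bar z_i\in\sqrt p\,K_2$. Hence $0\le s\le s_{\max}:=1+2r\sqrt p$ on $K_1\times K_2$.

To *test a pair at level $t$*, estimate its score within $t/8$ and *flag* the pair if the estimate is at least $3t/4$. This takes $\mathrm{poly}(p,r,L)(1+t^{-2})$ samples. With high probability, a flagged pair has $s\ge5t/8$ and an unflagged pair has $s<t$.

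**Algorithm 1: Estimate**

*Input:* $X$, $Z$, $k$, and $\tau=\epsilon/(C(rL)^C\rho)$.

Apply Lemma 4.1 to $K_1$ and $K_2$, obtaining $\pi_1,\pi_2$ and $Q_1,Q_2$. Start with an empty list and repeat the following steps with fresh samples.

1. Estimate each entry of $F$ within $\tau/(2p)$, and compute $\mu_i,\bar x_i,\bar z_i$.
2. For $t=8\tau,16\tau,\dots$, up to the first value above $s_{\max}$, draw $\lceil CL(t/\tau)^2\rceil$ pairs from $\pi_1\otimes\pi_2$ and test each at level $t$.
3. For each $i$, take a $\tau$-measurement $\hat u_i$ of $u_i=\Theta^*\bar z_i$ on $K_1$. For both responses $x$, test $(x,0)$ at level $8\tau$. Do the same on $K_2$ with $v_i=\Theta^{*\top}\bar x_i$, obtaining $\hat v_i$.
4. If some pair was flagged, append one such pair to the list. Otherwise return
$$\hat\Theta=\sum_{i:\ \mu_i\ge\tau\rho}\hat u_i\hat v_i^\top/\mu_i .$$

**Lemma 4.3.** *With high probability the list never grows beyond length $O(rL)$.*

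*Proof.* Factor $f(x,z)=\langle\phi(x),\psi(z)\rangle$, where $\phi,\psi$ are linear maps into $\mathbb R^r$ with $|\phi|\le1$ on $K_1$ and $|\psi|\le1$ on $K_2$. Suppose the list reaches length $P$, and put $\gamma=\tau/(10r\sqrt P)$.

Consider an earlier iteration, and let $\Phi$ and $\Psi$ have columns $\phi(x_j)$ and $\psi(z_j)$. Call $x$ *old* if

$$\phi(x)^\top(\gamma^2I+\Phi\Phi^\top)^{-1}\phi(x)\le1 .$$

In that case $\phi(x)=\Phi c+\gamma c_0$ with $|c|,|c_0|\le1$. Define old $z$ in the same way, with coefficients $c'$.

We show that $s(x,z)\le4\tau$ when $x$ and $z$ are both old. Replace them by $\sum_jc_jx_j$ and $\sum_jc'_jz_j$. Each argument of the score moves by at most $2\gamma\sqrt P$, so the score moves by at most $\tau$.

Let $E=\hat F-F$. After the replacement,

$$|\alpha_i(x)|=|c^\top(\hat F-E)b_i|/\mu_i\le3/2,$$

and the same bound holds for $\beta_i(z)$. No clipping occurs, so the score equals $|c^\top(F-FDF)c'|$ with $D=\sum_ib_ia_i^\top/\mu_i$. We have

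$$F-FDF=(\hat F-\hat FD\hat F)-E+ED\hat F+\hat FDE-EDE .$$

The five terms have operator norms at most $\tau$, $\tau/2$, $\tau/2$, $\tau/2$ and $\tau/4$. Their sum is below $3\tau$, which proves $s\le4\tau$.

A flagged pair has score at least $5\tau$, so one of its members is not old. Appending the pair therefore at least doubles

$$\det(\gamma^2I+\Phi\Phi^\top)\det(\gamma^2I+\Psi\Psi^\top).$$

It follows that $2^P\le(1+P/\gamma^2)^{2r}$, and so $P=O(r\log(r/\tau))=O(rL)$. □

We stop the algorithm if the list exceeds this length.

**Theorem 4.4.** *Let $1\le k\le d^{3/4}$. Algorithm 1 uses $\mathrm{poly}(r,L)\,d^4/(k^2\epsilon^2)$ samples and $e^k\mathrm{poly}(d,L,1/\epsilon)$ oracle calls. With probability at least $1-\delta$, it returns a matrix $\hat\Theta$ of rank at most $r$ with $|x^\top\hat\Theta z-f(x,z)|\le\epsilon$ on $K_1\times K_2$.*

*Proof.* Step 1 costs $\lesssim\tau^{-2}$ samples, and so does each of the $O(L)$ levels of Step 2. Step 3 costs $\lesssim\tau^{-2}+d^2$, and $d^2\le\tau^{-2}$. Lemma 4.3 now gives the sample bound. After preprocessing, each sample and each response needs polynomially many calls.

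Consider the last iteration, in which nothing is flagged. Write $\|\cdot\|_2$ for the norm of $L_2(\pi_1\otimes\pi_2)$. At each level $t$ we have $\mathbb P(s\ge t)\le(\tau/t)^2$, since otherwise Step 2 would flag a pair with high probability. Summing over the levels gives $\|s\|_2\lesssim\tau$.

Since $\mu_i|\alpha_i-[\alpha_i]|\le s$ and $\mu_i\ge\tau$, we obtain

$$\mu_i\|\alpha_i-[\alpha_i]\|_2\lesssim\tau,\qquad|u_i|_{Q_1}=\mu_i\|\alpha_i\|_2\lesssim\mu_i. \tag{4}$$

The same bounds hold for $\beta_i$ and $v_i$. The error of $\hat\Theta$ has three parts.

*The remainder.* Let $W=\Theta^*-\sum_{i\le q}u_iv_i^\top/\mu_i$, so that $x^\top Wz=f-\sum_i\mu_i\alpha_i\beta_i$. We have

$$\alpha_i\beta_i-[\alpha_i][\beta_i]=(\alpha_i-[\alpha_i])\beta_i+[\alpha_i](\beta_i-[\beta_i]).$$

Using (4), the bound on $\|s\|_2$ and the independence of $x$ and $z$, we get

$$\|Q_1^{1/2}WQ_2^{1/2}\|_F=\|x^\top Wz\|_2\lesssim\tau,$$

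where $W$ is written in the coordinates of Lemma 4.1. The last assertion of that lemma gives $|x^\top Wz|\lesssim\tau\rho$ on $K_1\times K_2$.

*The discarded terms.* Each response $x$ to $\hat u_i$ was unflagged, so $|\langle x,u_i\rangle|\le2\mu_i+8\tau\le10\mu_i$. The same holds on the other side. Lemma 4.2 and (4) give

$$h_{K_1}(u_i),\ h_{K_2}(v_i)\lesssim\mu_i+\sqrt{\mu_i\tau\rho}. \tag{5}$$

If $\mu_i<\tau\rho$, the term $u_iv_i^\top/\mu_i$ is therefore $\lesssim\tau\rho$ in absolute value on $K_1\times K_2$.

*The retained terms.* If $\mu_i\ge\tau\rho$, both quantities in (5) are $\lesssim\mu_i$. By Lemma 4.2 the measurement errors are $\lesssim\tau d$, and $\tau d\le\mu_i$. Replacing $u_i,v_i$ by $\hat u_i,\hat v_i$ thus changes the term by $\lesssim\tau d$.

The total error is $\lesssim\tau\rho$, which is at most $\epsilon$ by the choice of $\tau$. □

### 4.4. Regret analysis

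**Theorem 4.5.** *Let $1\le k\le d^{3/4}$, and let the action spaces be arbitrary compact subsets of $\mathcal B_d$. In the model of Section 3:*

- *(i) For every $r$, there is a learner with $e^k\mathrm{poly}(d,T)+(dT)^{O(r)}$ oracle calls and $\mathbb E S_T\le\tilde O\big(\mathrm{poly}(r)\,d^2/(k\sqrt T)\big)$.*
- *(ii) For $r=1$, there is a learner with $e^k\mathrm{poly}(d,T)$ oracle calls and $\mathbb E R_T\le\tilde O(d^2\sqrt T/k)$.*

*In both cases the running time is polynomial in the stated number of calls.*

*Proof of (i).* Run Algorithm 1 on the two convex hulls with $\delta=1/T$ and with $\epsilon\lesssim\rho/\sqrt T$ chosen so that $T$ samples suffice. If this requires $\epsilon\ge1$, the claim is trivial.

It remains to maximize $x^\top\hat\Theta z$. For every $z\in\mathcal Z$ we have $\hat\Theta z=\sum_ic_i\hat u_i$ with $c_i=\langle\hat v_i,z\rangle/\mu_i$. By (5), Lemma 4.2 and $\mu_i\le p+\tau$, we have $|c_i|\lesssim1$ and $h_{K_1}(\hat u_i)\lesssim1$. Hence a grid of $(dT)^{O(r)}$ coefficient vectors approximates every $\hat\Theta z$ within $\epsilon$ in the norm $h_{K_1}$.

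For each grid point, call the left oracle on $\sum_ic_i\hat u_i$ to obtain $x$, and then call the right oracle on $\hat\Theta^\top x$. The best resulting pair is $2\epsilon$-optimal for $\hat\Theta$, and hence $4\epsilon$-optimal for $f$. □

For (ii), we must sample only from nearly optimal pairs. We keep a few *cells* $X\times Z$ and shrink them over time. Once a side has been cut, it carries two *marks* $x^+,x^-$ that record the direction of the cut. We write $\mathrm{osc}$ for the maximum minus the minimum.

**Algorithm 2: Cell elimination ($r=1$)**

Start from the unmarked cell $\mathrm{conv}(\mathcal X)\times\mathrm{conv}(\mathcal Z)$. For $\ell=1,\dots,\lceil\log_2T\rceil$, set $\epsilon=2^{-\ell}$ and do the following, stopping when $T$ rounds have been played.

1. Run Algorithm 1 on each cell with $\delta=T^{-2}$. Let $\hat f$ be the resulting estimate on that cell.
2. While a cell has some $z\in Z$ for which $G=\hat f(\cdot,z)$ satisfies $D:=\mathrm{osc}_XG\ge12\epsilon$, cut $X$ as follows. Treat $Z$ symmetrically, and continue until neither side can be cut.
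   - If $X$ is marked, change the sign of $G$ if necessary so that $G(x^+)\ge G(x^-)$.
   - If $X$ is unmarked, duplicate the cell. Use $G$ in one copy and $-G$ in the other.
   - Replace $X$ by $\{x\in X:G(x)\ge\max_XG-D/2\}$. Let the new marks $x^+$ and $x^-$ maximize and minimize $G$ on this set.
3. Evaluate $\hat f$ at one point of each cell. Delete every cell whose value is more than $26\epsilon$ below the largest.

In any remaining rounds, play from a surviving cell. Since $\hat f$ has rank at most one, the condition in Step 2 can be checked by linear optimization.

*Proof of (ii).* Assume that all estimates are $\epsilon$-accurate. The failure event adds $O(1)$ to the expected regret. Each side causes at most one duplication in the history of a cell, so there are at most four cells.

Write $f(x,z)=a(x)b(z)$ with $a,b$ linear. A product of two numbers ranging over intervals is maximized at a corner. So there is an optimal pair $(x_*,z_*)$ in which $x_*$ maximizes $a$ or $-a$, and $z_*$ maximizes $b$ or $-b$.

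We maintain two invariants, stated for $X$ and holding also for $Z$.

- Every marked side satisfies $|a(x^+)-a(x^-)|\ge\frac12\mathrm{osc}_Xa$.
- Some cell has both sides *correct*. A side is correct if it is unmarked, or if it contains $x_*$ and $x_*$ maximizes $\mathrm{sign}(a(x^+)-a(x^-))\,a$.

At a cut, $|G-\theta a|\le\epsilon$ on $X$ for some $\theta=\pm b(z)$. Hence $\mathrm{osc}_X(\theta a)\ge D-2\epsilon\ge10\epsilon$.

If $X$ is marked, the first invariant gives $|\theta(a(x^+)-a(x^-))|\ge5\epsilon$. The sign rule therefore gives $\theta$ the sign of $a(x^+)-a(x^-)$. If $X$ is unmarked, both signs of $\theta$ are used. So, starting from a correct side, $x_*$ maximizes $\theta a$ in one of the resulting cells. There $G(x_*)\ge\max_XG-2\epsilon$, and $x_*$ survives the cut.

The new marks satisfy $\theta(a(x^+)-a(x^-))\ge D/2-2\epsilon>0$, while the oscillation of $\theta a$ on the new side is at most $D/2+2\epsilon$. Since $D\ge12\epsilon$, both invariants persist. Each cut also multiplies $\mathrm{osc}_Xa$ by at most $4/5$, so each side is cut $O(\log T)$ times.

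After Step 2, $\hat f$ oscillates by at most $24\epsilon$ on each cell. Thus $f$ is within $25\epsilon$ of the value used in Step 3 throughout the cell. The correct cell has value at least $f^*-25\epsilon$, and no cell has value above $f^*+\epsilon$. The correct cell therefore survives, and $f\ge f^*-76\epsilon$ on every surviving cell.

Consequently phase $\ell$ lasts $\tilde O(\rho^24^\ell)$ rounds, each with expected regret $O(2^{-\ell})$. For every integer $\ell_0\ge0$,

$$\mathbb E R_T\le\tilde O(\rho^22^{\ell_0})+O(T2^{-\ell_0}+1).$$

Taking $2^{\ell_0}$ of order $\sqrt T/\rho$ proves the claim when $T\ge\rho^2$. When $T<\rho^2$, it follows from $R_T\le2T$. □

## 5. Lower bounds

### 5.1. Oracle lower bound

We allow the learner two further kinds of calls. A *separation* call tests membership in an action space and returns a separating hyperplane if the point is outside. A *planning* call takes a matrix $A$ of rank at most $k$ and returns a maximizer of $x^\top Az$ on $\mathcal X\times\mathcal Z$. All other computation is free, including the rank-constrained regression used by rO-UCB (Jang et al., 2021).

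**Theorem 5.1.** *Let $1\le k\le cd$ and $T\ge d^4/k^2$. For every learner that makes at most $e^k$ calls of these three kinds, there are symmetric convex action spaces and a rank-one $\Theta^*$ such that, under standard Gaussian noise,*

$$\mathbb E R_T\ge c\,\frac{d^2\sqrt T}{k}\qquad\text{and}\qquad\mathbb E S_T\ge c\,\frac{d^2}{k\sqrt T}.$$

*Proof.* Let $u,v$ be independent uniform unit vectors, and put $\kappa^2=C_0k/d$. By concentration on the sphere, we can choose $C_0\ge1$ so that

$$\mathbb P(|P_Vu|>\kappa)\le e^{-k}/20$$

for every fixed subspace $V$ of dimension at most $k$, where $P_V$ is the orthogonal projection. Choose $c$ small enough that $\kappa\le1/2$. Define

$$\mathcal X_u=\mathrm{conv}(\kappa\mathcal B_d\cup\{\pm u\}),\qquad\mathcal Z_v=\mathrm{conv}(\kappa\mathcal B_d\cup\{\pm v\}),\qquad\Delta=\frac{d}{5\kappa^2\sqrt T}\le1 .$$

We compare three joint laws of $(u,v)$ and the transcript.

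- Under $\mathbb P_0$, both spaces are $\kappa\mathcal B_d$ and $\Theta^*=0$.
- Under $\mathbb P_1$, both spaces are $\kappa\mathcal B_d$ and $\Theta^*=\Delta uv^\top$.
- Under $\mathbb P_2$, the spaces are $\mathcal X_u,\mathcal Z_v$ and $\Theta^*=\Delta uv^\top$.

Each call determines at most one subspace on each side: the span of the query vector, or the column and row spaces of $A$. Say that the call is *revealing* if $u$ or $v$ has a projection longer than $\kappa$ on the subspace for its side.

If $|P_Vu|\le\kappa$, then $P_V\mathcal X_u=P_V(\kappa\mathcal B_d)$. So on a call that is not revealing, the answer for the balls is also valid for $\mathcal X_u,\mathcal Z_v$, and we let their oracles return it. Thus $\mathbb P_1$ and $\mathbb P_2$ can be coupled to agree unless a revealing call occurs.

Under $\mathbb P_0$ the transcript is independent of $(u,v)$. A revealing call therefore has probability at most $1/10$. Independence also gives

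$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac{\Delta^2}2\sum_{t=1}^T\mathbb E_0\langle x_t,u\rangle^2\langle z_t,v\rangle^2\le\frac{T\Delta^2\kappa^4}{2d^2}=\frac1{50}. \tag{6}$$

By Pinsker's inequality, a revealing call has probability at most $1/5$ under $\mathbb P_1$.

Hence, with $\mathbb P_2$-probability at least $4/5$, all played and recommended actions lie in $\kappa\mathcal B_d$. The same holds conditionally on some fixed $(u,v)$. Each such pair has gap at least $(1-\kappa^2)\Delta\ge3\Delta/4$. Since $\Delta=d^2/(5C_0k\sqrt T)$, both bounds follow. □

Combining Theorem 5.1 with Theorem 4.5, run with parameter $k/2$, gives the tradeoff.

**Corollary 5.2.** *Fix $r\ge1$. Let $d$ be large, $Cr\log(dT)\le k\le d^{3/4}$ and $T\ge d^4/k^2$. Among learners with at most $e^k$ oracle calls, the minimax simple regret at rank at most $r$ is $\tilde\Theta(d^2/(k\sqrt T))$. For $r=1$, the minimax cumulative regret is $\tilde\Theta(d^2\sqrt T/k)$.*

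**Remark 1.** The number of calls in Theorem 4.5(i) must be exponential in $r$. Take $d=r$, $\Theta^*=I$, $v=u$ and $\kappa=1/2$ in the construction above. With at most $e^{cr}$ calls, the learner stays inside the small balls with constant probability, although it knows $\Theta^*$.

### 5.2. Lower bound for explicit programs

The same kind of spike can be hidden inside a program that the learner is allowed to read.

**Theorem 5.3.** *Assume there is an injective one-way function secure against polynomial-size circuits, and fix $\gamma\in(0,1/2)$. Along an infinite sequence of dimensions $d$, there are families of symmetric convex action spaces whose linear optimization programs have size and running time $\mathrm{poly}(d)$, with the following property.*

*Consider any learner that receives these programs and runs in randomized time $\mathrm{poly}(d,T)$. For $T=d^3$ and all large $d$ in the sequence, it has $\mathbb E R_T\ge d^{3/2-\gamma}\sqrt T$ on some rank-one instance from the family.*

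The proof is in Appendix B. On the same instances, Theorem 4.5 gives regret $\tilde O(d^{5/4}\sqrt T)$ in subexponential time.

## 6. Discussion on the remaining gaps

For $r\ge2$, our matching upper bound concerns simple regret only. Committing to the recommended pair gives cumulative regret $\tilde O((d^2/k)^{2/3}T^{2/3})$ at fixed rank. A $\sqrt T$ bound would require sampling from nearly optimal pairs, and these need not be covered by a few nearly optimal cells.

We make no claim of optimality for $k>d^{3/4}$. The planning calls in Theorem 5.1 are limited to rank $k$, so the theorem does not cover an oracle that maximizes arbitrary bilinear forms. For explicit programs, the best polynomial-time exponent of $d$ at rank one lies between $3/2$ and $2$ under the assumption of Theorem 5.3. We do not determine it.

## 7. Conclusion

The small dimension of a bilinear action space can be exploited in general only at a computational cost. In the range of Corollary 5.2, a budget of $e^k$ oracle calls buys a factor $k$ over linearization, up to logarithms, and no more. This holds for cumulative regret at rank one and for simple regret at every fixed rank. Efficient algorithms with better exponents must therefore use more about the action spaces than optimization access provides.

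## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

Brukhim, N., Pacchiano, A., Dudík, M., and Schapire, R. On the hardness of bandit learning. arXiv:2506.14746, 2025.

Dadush, D. and Vempala, S. Deterministic construction of an approximate M-ellipsoid and its application to derandomizing lattice algorithms. *SODA*, 2012.

Goldreich, O. and Levin, L. A hard-core predicate for all one-way functions. *STOC*, 1989.

Golowich, N., Moitra, A., and Rohatgi, D. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.

Gopalan, A. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.

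Goreinov, S., Tyrtyshnikov, E., and Zamarashkin, N. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 261, 1997.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Guruswami, V. and Sudan, M. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45, 1999.

Hazan, E. and Koren, T. The computational power of optimization in online learning. *STOC*, 2016.

Huang, B., Huang, K., Kakade, S., Lee, J., Lei, Q., Wang, R., and Yang, J. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.

Ito, S., Hirahara, S., Soma, T., and Yoshida, Y. Tight first- and second-order regret bounds for adversarial linear bandits. *NeurIPS*, 2020.

Jang, K., Jun, K.-S., Yun, S.-Y., and Kang, W. Improved regret bounds of bilinear bandits using action space analysis. *ICML*, 2021.

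Jang, K., Zhang, C., and Jun, K.-S. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*, 2024.

Jun, K.-S., Willett, R., Wright, S., and Nowak, R. Bilinear bandits with low-rank structure. *ICML*, 2019.

Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gaps in reinforcement learning. *COLT*, 2022.

Lattimore, T. and Hao, B. Bandit phase retrieval. *NeurIPS*, 2021.

Lu, Y., Meisami, A., and Tewari, A. Low-rank generalized linear bandit problems. *AISTATS*, 2021.

Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix

### A. The coordinates used in Lemma 4.1

Let $\ell(A)=\mathbb E\|Ag\|_K$. We use the following theorem, due to Lewis, Figiel and Tomczak-Jaegermann, and Pisier (see Pisier, 1989, Chapters 2 and 3). If $A_*$ maximizes $|\det A|$ subject to $\ell(A)\le1$, then

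$$\mathbb E\,h_K(A_*^{-\top}g)\le Cd\log(2d).$$

Since $\ell(AO)=\ell(A)$ for orthogonal $O$, we may take $A_*\succ0$.

Let $\hat\ell$ be the empirical version of $\ell$ based on $\mathrm{poly}(d,L)$ Gaussian samples. By (2), $\|Ag\|_K$ is sub-Gaussian at scale $C\ell(A)$. A net of the unit sphere of the norm $\ell$ then shows that, with high probability, $|\hat\ell(A)-\ell(A)|\le\ell(A)/(4d)$ for all $A$.

Maximize $\log\det A$ over $A\succ0$ subject to $\hat\ell(A)\le1-1/(4d)$. This is a convex program, and its solution satisfies $\ell(A)\le1$ and $\det A\ge\frac12\det A_*$.

Choose an orthogonal $O$ such that $S=A_*^{-1}AO\succ0$, and let $s_i$ be the eigenvalues of $S$. Then $\prod_is_i\ge1/2$. Since $\ell((A_*+AO)/2)\le1$, the optimality of $A_*$ gives $\prod_i(1+s_i)/2\le1$. Therefore

$$\prod_i\frac{1+s_i}{2\sqrt{s_i}}\le\sqrt2 .$$

Every factor is at least 1, so $s_i\ge1/8$ for all $i$. The expectation of a norm of a centered Gaussian vector is monotone in its covariance. Hence

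$$\mathbb E\,h_K(A^{-\top}g)=\mathbb E\,h_K(A_*^{-\top}S^{-1}g)\le8Cd\log(2d).$$

The coordinates $x\mapsto A^{-1}x$ have the required properties. □

### B. Proof of Theorem 5.3

Numbers are carried to polynomially many bits. We use two published results.

- **Weighted list decoding** (Guruswami & Sudan, 1999, after rounding the weights). Given nonnegative weights $\omega$ on $\mathbb F_q^2$, not all zero, one can list in polynomial time all polynomials $P$ of degree less than $h$ with $\sum_\alpha\omega(\alpha,P(\alpha))\ge2\sqrt h\,|\omega|$.
- **Hard-core bits** (Goldreich & Levin, 1989). If $\mathsf{ow}$ is one-way and $s,s'$ are uniform in $\mathbb F_2^n$, then every efficiently computable $[-1,1]$-valued function of $(\mathsf{ow}(s),s')$ has negligible correlation with $(-1)^{\langle s,s'\rangle}$.

*The code.* Let $q=2^b$, $d=q(q-1)$, $h=\lceil q^\gamma\rceil$ and $n=hb$. Then $d=\mathrm{poly}(n)$. Identify $w\in\mathbb F_2^n$ linearly with a polynomial $P_w$ over $\mathbb F_q$ of degree less than $h$. Define a unit vector $u_w\in\mathbb R^d$ by

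$$u_w(\alpha,\beta)=d^{-1/2}(-1)^{\mathrm{Tr}(\beta P_w(\alpha))},\qquad\alpha\in\mathbb F_q,\ \beta\in\mathbb F_q\setminus\{0\}.$$

Each exponent is a linear form in $w$. Since $h\ge2$, this form determines $(\beta,\beta\alpha)$, so distinct coordinates have distinct forms.

For a nonzero $y\in\mathbb R^d$, put $\omega(\alpha,\sigma)=q^{-1/2}\sum_{\beta\ne0}y(\alpha,\beta)(-1)^{\mathrm{Tr}(\beta\sigma)}$. Then $|\omega|=|y|$ and

$$\langle y,u_w\rangle=(q-1)^{-1/2}\sum_\alpha\omega(\alpha,P_w(\alpha)).$$

Set $\kappa=2\sqrt{h/(q-1)}$, which is at most $1/2$ for large $q$. Decoding the positive and negative parts of $\omega$ lists every $w$ with $|\langle y,u_w\rangle|\ge\kappa|y|$.

*The programs.* Draw a uniform $s\in\mathbb F_2^n$ and a uniform invertible matrix $A$ over $\mathbb F_2$. Let $u=u_{As}$, and take the space $\mathcal X_u$ of Section 5.1.

The program stores only $A$ and $\mathsf{ow}(s)$. On input $y$, it lists the words $w$ with $|\langle y,u_w\rangle|\ge\kappa|y|$ and checks whether $\mathsf{ow}(A^{-1}w)=\mathsf{ow}(s)$. If one passes, it returns the better of $\pm u_w$. Otherwise it returns $\kappa y/|y|$. By injectivity, this is a correct optimizer. Build $\mathcal Z_v$ independently in the same way.

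*The regret.* Let $\Delta=d/(5\kappa^2\sqrt T)$, which is at most 1 for $T=d^3$. On these spaces, let $\mathbb P_0$ be the law with $\Theta^*=0$ and $\mathbb P_1$ the law with $\Theta^*=\Delta uv^\top$, both with standard Gaussian noise. A run under $\mathbb P_0$ can be simulated efficiently from the two programs.

Any $x\in\mathcal X_u$ with $|x|>\kappa$ satisfies $|x|^2\le h_{\mathcal X_u}(x)=\max(\kappa|x|,|\langle x,u\rangle|)$. Hence $|\langle x,u\rangle|>\kappa|x|$, and decoding $x$ inverts $\mathsf{ow}$. So under $\mathbb P_0$ all actions lie in $\kappa\mathcal B_d$, except with negligible probability.

Next expand

$$\mathbb E_0\langle x_t,u\rangle^2\langle z_t,v\rangle^2=\sum_{i,j,i',j'}\mathbb E_0\big[x_{ti}x_{tj}z_{ti'}z_{tj'}\,u_iu_j\,v_{i'}v_{j'}\big].$$

For $i\ne j$ we have $d\,u_iu_j=(-1)^{\langle A^\top e,s\rangle}$ for a fixed nonzero $e\in\mathbb F_2^n$. Given $\mathsf{ow}(s)$ and a uniform nonzero $s'$, one can sample $A$ subject to $A^\top e=s'$, generate the other side, and simulate the run. The hard-core bit theorem therefore makes every term with $i\ne j$ negligible. The same holds for $i'\ne j'$.

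The remaining terms sum to $\mathbb E_0|x_t|^2|z_t|^2/d^2$, which exceeds $\kappa^4/d^2$ by at most a negligible amount. As in (6), we get $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le1/50+o(1)$.

For large $d$, all actions therefore lie in $\kappa\mathcal B_d$ with $\mathbb P_1$-probability at least $4/5$. Since $h=O(d^{\gamma/2})$,

$$\mathbb E_1R_T\ge\frac35\Delta T=\frac{3d(q-1)}{100h}\sqrt T\ge d^{3/2-\gamma}\sqrt T .$$

Some instance in the family attains this average. □
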